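# EUFⁿ Is NP-Complete, Even with Iterated Multi-Arity Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic EUFⁿ of Du, Chen, Hong and Dong extends Equality with Uninterpreted Functions by terms $f^n(x)$, where $f$ is a composition of unary symbols and $n$ is a linear expression over natural number variables. They decide its quantifier-free fragment in 2NEXPTIME. We prove that this fragment is NP-complete, and that every satisfiable formula has a satisfying assignment of polynomial bit length.

The upper bound holds for a larger logic. It admits linear constraints on the depths, and iteration of one-variable contexts such as $x\mapsto g(x,f(x),a)$, provided that no iteration inside a context is applied to a term containing its variable. The proof confines the interaction between contexts to a core of polynomial size. It then reduces satisfiability to linear inequalities and constraints $\gcd(a_1,\dots,a_k)\nmid b$ on affine forms, which we show to have small solutions. Allowing either nested parametric iteration or bounded universal loop guards makes the logic undecidable.

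## 1 Introduction

The theory of Equality with Uninterpreted Functions (EUF) treats an operation as a black box that returns equal results on equal arguments. Congruence closure decides its conjunctions in polynomial time [18], and its quantifier-free satisfiability problem is NP-complete. An EUF formula, however, cannot describe the result of running a loop an unknown number of times.

Du, Chen, Hong and Dong [6] introduced EUFⁿ for this purpose. It has terms $f^n(x)$ whose composition depth is a parameter. Their algorithm translates a conjunction of literals into a formula of existential Presburger arithmetic with divisibility (EPAD), of size up to factorial in the input. Since EPAD is in NEXPTIME [13], they obtain a 2NEXPTIME upper bound. Their logic allows only unary functions to be iterated.

A shorter translation would remove one exponential. It would not by itself remove the other, because Barros, Cadilhac and Pérez [1] have proved that EPAD is NEXPTIME-complete. We avoid EPAD altogether. The observation that permits this is that EUFⁿ needs divisibility only *negatively*. Equations bound the length of a cycle by a gcd, and disequalities require that this gcd does not divide certain numbers.

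A second difficulty is that different iterated functions can share symbols, so their exponentially long orbits can interfere. We show that, after a normalization, all interference is captured by polynomially many elements. The argument does not need the symbols to be unary.

Our contributions are as follows.

1. Quantifier-free EUFⁿ satisfiability is **NP-complete**, with satisfying assignments of polynomial bit length (Theorem 3). Hardness holds already for conjunctions with one function symbol and one natural number variable.
2. The same upper bound holds for an extension $\mathrm{EUF}^n_\bullet$, in which one-variable contexts over symbols of any arity may be iterated, without nesting above the variable.
3. Solvable systems of linear inequalities and constraints $\gcd(a_1,\dots,a_k)\nmid b$ have solutions of polynomial bit length (Theorem 2).
4. Verification is coNP-complete for uninterpreted programs whose loops are counted and update their variables independently (Theorem 4). Two natural extensions of the logic are undecidable (Theorem 5).

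Section 2 defines the logic, and Section 3 presents and analyzes the algorithm. Section 4 treats applications and limits, Section 5 discusses related work, and Section 6 concludes. The appendices contain the deferred proofs.

## 2 Logic of $\mathrm{EUF}^n_\bullet$

### 2.1 Syntax

Let $var$ range over uninterpreted variables and $g$ over function symbols of positive arity. Let $lin$ range over affine forms in natural number variables, with integer coefficients written in binary. The symbol $\bullet$ is the *hole*.

$$
\begin{aligned}
formula &::= \mathbf{true}\mid\mathbf{false}\mid term=term\mid lin\le lin\\
&\quad\mid \neg formula\mid formula\wedge formula\mid formula\vee formula\\
term &::= var\mid g(term,\dots,term)\mid body^{lin}(term)\\
body &::= g(arg,\dots,arg)\qquad\text{with at least one }arg\text{ not a }term\\
arg &::= \bullet\mid body\mid term
\end{aligned}
$$

A *context* is $\bullet$ or a body. The hole may occur several times in a body. Its hole-free arguments may contain iterations of their own, as in $g(\bullet,f(\bullet),h^m(a))^n(x)$, but no iteration lies between the root of a body and its hole. Expressions may be given as DAGs.

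The term $(f_1\circ\cdots\circ f_k)^t(x)$ of [6] is the case of the body $f_1(\cdots f_k(\bullet)\cdots)$. Thus $\mathrm{EUF}^n_\bullet$ contains EUFⁿ.

### 2.2 Semantics

Write $C[e]$ for the result of replacing every hole of $C$ by $e$. Put $C^0(e)=e$ and $C^{k+1}(e)=C[C^k(e)]$. Following [6], depths must be nonnegative.

**Definition 1 (Satisfiability).** Let $\sigma$ assign natural numbers to the number variables of $\Psi$, making every depth in $\Psi$ nonnegative. Let $\Psi[\sigma]$ be the EUF formula obtained by evaluating the arithmetic atoms and unfolding the iterations. Then $\sigma$ *satisfies* $\Psi$ if $\Psi[\sigma]$ is satisfiable in EUF. The formula $\Psi$ is *satisfiable* if some $\sigma$ satisfies it.

### 2.3 An Example

Consider
$$f^a(x)=x\ \wedge\ f^b(x)=x\ \wedge\ f^c(x)\ne x,\qquad a,b\ge1 .$$
In any model, $x$ lies on a cycle whose length $\ell$ satisfies $\ell\mid a$, $\ell\mid b$ and $\ell\nmid c$. These conditions imply $\gcd(a,b)\nmid c$. Conversely, if $\gcd(a,b)\nmid c$, a cycle of length $\gcd(a,b)$ is a model. So the positive divisibilities can be eliminated.

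Different bodies cannot simply be treated as unrelated functions. The bodies $f(h(\bullet))$ and $h(f(\bullet))$ trace the same path with a shift. The bodies $g(\bullet,\bullet)$ and $g(\bullet,y)$ agree at $y$. Section 3.3 removes overlaps of the first kind, and Section 3.4 handles those that remain.

## 3 The Decision Algorithm

### 3.1 Flat Systems and Non-Divisibility Systems

Let $X$ be a finite set of *names*. A *context over $X$* is a context whose hole-free subterms all belong to $X$.

**Definition 2 (Flat system).** A flat system $S$ consists of a set $X$ of names and:

- *table equations* $g(x_1,\dots,x_k)=y$ between names;
- *iteration equations* $C^t(x)=y$, where $x,y\in X$, $C$ is a body over $X$, and $t$ is an affine form;
- a set $\Lambda$ of linear inequalities, which includes $t\ge0$ for every depth $t$.

An assignment $\sigma$ *satisfies* $S$ if it satisfies $\Lambda$ and the unfolded equations have a model in which the names are pairwise distinct.

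**Definition 3 (Non-divisibility system).** A non-divisibility system is a finite set of linear inequalities and constraints $\gcd(A)\nmid b$, over variables ranging over $\mathbb N$. Here $b$ is an affine form and $A$ is a finite set of affine forms, all with integer coefficients. The gcd of an empty or all-zero set is $0$, and $0$ divides only $0$.

Contexts over $X$ form a monoid with product $PQ=P[Q]$ and identity $\bullet$. A *subcontext* of $C$ is a subterm containing the hole. It is *proper* if it differs from $C$. Let $\|C\|$ be the number of distinct subcontexts of $C$ other than $\bullet$.

**Lemma 1 (Factorization).** Let $P,Q$ be contexts over $X$.

(a) Let $e,e'$ be terms over $X\cup\{\bullet\}$ that are not names. If $P[e]=Q[e']$, there is a context $D$ such that either $Q=PD$ and $e=D[e']$, or $P=QD$ and $e'=D[e]$.

(b) $\|PQ\|=\|P\|+\|Q\|$.

(c) The monoid of contexts over $X$ is free.

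Factorization results of this kind are known [7, 10, 20]. Appendix A proves the version stated here.

We now regard a context $C$ as a word over the irreducible contexts. Its length $|C|$ is at most $\|C\|$. A nonempty word is *primitive* if it is not a proper power. Two words are *conjugate* if they are rotations of each other. We use the following standard facts [16].

- Every nonempty word is a power of a primitive word, and rotations of primitive words are primitive.
- A primitive word $u$ equals its rotation by $k$ letters only if $|u|$ divides $k$.
- (Fine and Wilf.) If $u^\omega$ and $v^\omega$ agree on their first $|u|+|v|$ letters, then $u$ and $v$ are powers of a common word.

A flat system is *normal* if its distinct bodies are primitive and pairwise non-conjugate.

### 3.2 Overview of the Algorithm

The algorithm is nondeterministic. On input $\Psi$ it proceeds as follows.

1. Guess a flat system $S$, with inequalities $\Lambda$ and distinct bodies $R_1,\dots,R_r$ (Section 3.3).
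2. Guess a core of polynomial size, and split $S$ into systems $S_1,\dots,S_r$, each with one unary function (Section 3.4).
3. Translate each $S_i$ into a non-divisibility system $\Gamma_i$, using separate fresh variables (Section 3.5).
4. Guess a solution of $\Gamma=\Lambda\cup\Gamma_1\cup\dots\cup\Gamma_r$ of polynomial bit length, and verify it (Section 3.6).

Every guess that passes the syntactic checks is sound. Normality is needed only to show that a successful guess exists.

### 3.3 Initialization

**Flattening.** Introduce a name and a defining equation for each term in $\Psi$, including the hole-free arguments of bodies. Guess a partition of the names, and replace each name by a representative of its block. This fixes the truth value of every equality atom.

Guess the truth values of the arithmetic atoms. Put the corresponding inequalities into $\Lambda$, together with $t\ge0$ for each depth. Reject unless $\Psi$ evaluates to true.

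**Normalization.** For each equation $C^t(x)=y$, guess one of two cases.

- Add $t=0$ to $\Lambda$, check that $x$ and $y$ are the same name, and delete the equation.
- Add $t\ge1$ to $\Lambda$. Guess $k\ge1$ and contexts $P,Q$ over the current names with $k(\|P\|+\|Q\|)=\|C\|$, and check that $C=(PQ)^k$. Replace the equation by
$$Q[x]=x',\qquad (QP)^{kt-1}(x')=y',\qquad P[y']=y,$$
and add $kt-1\ge0$ to $\Lambda$.

In the second case, flatten the first and last equations into table equations with fresh names. If $Q=\bullet$, take $x'=x$, and if $P=\bullet$, take $y'=y$.

Finally, guess which fresh names coincide with one another or with old names, and merge them. Two old names are never merged, and an old name represents its block. All of this takes polynomial time on DAGs.

**Lemma 2.** If $\sigma$ satisfies an output of the initialization, then it satisfies $\Psi$. If $\sigma$ satisfies $\Psi$, then it satisfies a normal output.

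*Proof.* For $t\ge1$ we have $(PQ)^{kt}=P(QP)^{kt-1}Q$. Hence a model of the output satisfies all the defining equations. Its names are distinct, so the atoms of $\Psi$ take the guessed values.

Conversely, guess the truth values and identifications from $\sigma$ and a model of $\Psi[\sigma]$. After flattening, write each body as a power of a primitive word, and fix one representative of each conjugacy class of these primitive words. Choose $P,Q$ so that $PQ$ is the primitive word and $QP$ is its representative. Fresh names do not affect normality, since a factor of a context uses only names occurring in that context. ∎

### 3.4 Separating the Bodies

Fix a flat system $S$ with names $X$ and distinct bodies $R_1,\dots,R_r$.

**Definition 4 (Core).** A core for $S$ consists of:

- a finite set $K\supseteq X$;
- a table $\tau$ of entries $g(b_1,\dots,b_k)=c$ over $K$, which contains the table equations of $S$ and gives each left side at most one value;
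- pairwise disjoint sets $\Pi_1,\dots,\Pi_r\subseteq K\setminus X$ of *ports*, such that no port is an argument of an entry of $\tau$.

Given a core, let $S_i$ be the flat system with names $K\cup\{\bot\}$, inequalities $\Lambda$, one unary symbol $F$, and the following equations:

1. $F^t(x)=y$ for each equation $R_i^t(x)=y$ of $S$;
2. for each $b\in K\setminus\Pi_i$, the equation $F^1(b)=c$ if $\tau$ evaluates $R_i$ at $b$ to $c$, and $F^1(b)=\bot$ if this evaluation is undefined;
3. $F^1(\bot)=\bot$.

**Lemma 3 (Soundness of cores).** If $\sigma$ satisfies $\Lambda$ and every $S_i$, then it satisfies $S$.

*Proof.* Take models $(B_i,F_i)$ of the $S_i$ that pairwise intersect exactly in $K\cup\{\bot\}$. Call $b\in B_i$ *$i$-open* if $b\in\Pi_i$ or $b\notin K\cup\{\bot\}$. An element is $i$-open for at most one $i$. An open element is neither in $X$ nor an argument of $\tau$.

For each $i$-open $b$, put $v_b(x)=x$ for $x\in X$, $v_b(\bullet)=b$ and $v_b(R_i)=F_i(b)$. Let $v_b(s)$ be a fresh element for every other subcontext $s$ of $R_i$. For each subcontext $s=g(s_1,\dots,s_k)$ of $R_i$, add to $\tau$ the entry
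$$g(v_b(s_1),\dots,v_b(s_k))=v_b(s).$$

Some $s_l$ is a proper subcontext of $R_i$. So some argument of this entry is $b$ or a fresh element created for $b$. The left side is therefore absent from $\tau$, and it determines $b$. It also determines $s$, because $v_b$ is injective on $X$ together with the proper subcontexts. Hence the enlarged table is functional. Extend it arbitrarily to total functions on the union of the $B_i$ and the fresh elements.

In the resulting algebra, $R_i$ maps $b\in B_i$ to $F_i(b)$ whenever $F_i(b)\ne\bot$. An $F_i$-path ending in $X$ never meets the fixed point $\bot$. So all iteration equations hold. The table equations hold because they belong to $\tau$. ∎

For the converse we use a model that differs from the term algebra in few places.

**Lemma 4 (Canonical model).** Let $\sigma$ satisfy a flat system with $N$ equations. Then the unfolded equations have a model $\mathcal M$ whose elements are terms over $X$, in which each name denotes itself, with the following property. There is a set $E$ of at most $N$ terms such that $g^{\mathcal M}(e_1,\dots,e_k)$ is a name if $g(e_1,\dots,e_k)\in E$, and is the term $g(e_1,\dots,e_k)$ otherwise.

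The proof is in Appendix A.

Assume now that $S$ is normal, has $N$ equations, and is satisfied by $\sigma$. Fix $\mathcal M$ and $E$, and let $L=\max_i\|R_i\|$. We write $s(b)$ for evaluation in $\mathcal M$, and keep $s[b]$ for syntactic substitution. Put
$$O_i=\{R_i^l(x):x\in X,\ l\ge0\}.$$

A *step* is a pair $(i,b)$ with $b\in O_i$. We distinguish three kinds.

- It is *special* if $s(b)\in X$ for some subcontext $s$ of $R_i$, possibly $s=\bullet$.
- It is *shallow* if $b=R_i^l(b_0)$ for a special step $(i,b_0)$ and some $0\le l\le3L$.
- It is *deep* if it is not shallow.

If $(i,b)$ is not special, induction on $s$ gives $s(b)=s[b]$ for every subcontext $s$ of $R_i$.

**Lemma 5 (Overlaps).**

(a) There are at most $M=r(3L+1)(|X|+NL)$ shallow steps.

(b) Let $(i,b)$ and $(j,b')$ be deep steps, and let $s$ be a proper subcontext of $R_j$. If $b=s(b')$, then $i=j$, $s=\bullet$ and $b=b'$.

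*Proof.* (a) Let $(i,b)$ be special with $b\notin X$, and choose a minimal subcontext $s$ with $s(b)\in X$. Then $s\neq\bullet$, and all proper subcontexts of $s$ evaluate syntactically. Hence $s[b]\in E$. The pair $(s,s[b])$ determines $b$. So there are at most $|X|+NL$ special steps for each $i$, and each accounts for at most $3L+1$ shallow steps.

(b) Write $b=R_i^l(x)$ with $x\in X$. The step $(i,x)$ is special, so $l>3L$. None of the $3L$ preceding steps on this orbit is special. Therefore $b=R_i^{3L}[b_0]$ for a term $b_0$ that is not a name. The same reasoning applies to $b'$, and $s(b')=s[b']$. Thus
$$R_i^{3L}[b_0]=(sR_j^{3L})[b_0']$$
with $b_0,b_0'\notin X$.

By Lemma 1(a), one of the words $R_i^{3L}$ and $sR_j^{3L}$ is a prefix of the other. Both have length at least $|s|+2L$, since $|s|\le L$. Hence $s$ is a prefix of $R_i^\omega$. Moreover, if $R'$ is the rotation of $R_i$ by $|s|$ letters, then $R'^\omega$ and $R_j^\omega$ agree on their first $2L$ letters.

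By the Fine–Wilf theorem and primitivity, $R'=R_j$. Normality gives $i=j$. Then $|R_i|$ divides $|s|$, so $s$ is a power of $R_i$. Since $\|s\|<\|R_i\|$, Lemma 1(b) forces $s=\bullet$. ∎

**Lemma 6 (Small cores).** If $S$ is normal and $\sigma$ satisfies $S$, there is a core for which $\sigma$ satisfies every $S_i$. Its size is bounded by a fixed polynomial in the size of $S$, independently of $\sigma$.

*Proof.* Define
$$W=X\cup\{s(b):(i,b)\text{ is shallow and }s\text{ is a proper subcontext of }R_i\}.$$
Then $|W|\le|X|+ML$. Call a step $(i,b)$ *retained* if $b\in W$. Every shallow step is retained, and there are at most $r|W|$ retained steps.

Let $K$ consist of $X$ and all values $s(b)$, where $(i,b)$ is retained and $s$ is a subcontext of $R_i$. Let $\tau$ consist of the table equations and the entries of $\mathcal M$ used to compute these values. Then $\tau$ is functional and
$$|K|\le|X|+r(L+1)|W|,\qquad|\tau|\le N+rL|W|.$$

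Put $\Pi_i=(K\cap O_i)\setminus W$. If $b\in\Pi_i$, then $b\notin X$ and $(i,b)$ is deep. Lemma 5(b), with $s=\bullet$, shows that the sets $\Pi_i$ are disjoint.

Suppose that $b\in\Pi_i$ is an argument of $\tau$. Then $b=s(b')$ for a retained step $(j,b')$ and a proper subcontext $s$ of $R_j$. If that step is shallow, then $b\in W$. If it is deep, Lemma 5(b) gives $b=b'\in W$. Both conclusions contradict $b\in\Pi_i$. So we have defined a core.

To obtain a model of $S_i$, add $\bot$ to the domain of $\mathcal M$. Define $F$ on $(K\setminus\Pi_i)\cup\{\bot\}$ as equations 2 and 3 prescribe, and put $F(b)=R_i(b)$ elsewhere. If $b\in O_i\cap(K\setminus\Pi_i)$, then $b\in W$, so $\tau$ evaluates $R_i$ at $b$ correctly. Thus $F$ agrees with $R_i$ on all of $O_i$, and the equations of type 1 hold. ∎

### 3.5 Processing a Single Function

Consider a flat system with names $Y$ whose equations all have the form $F^t(x)=y$. The translation keeps its inequalities and guesses:

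- a partition of $Y$ into a set $Z$, possibly empty, and classes $Y_1,\dots,Y_c$;
- a map $\pi:Z\to Y$ without cycles.

It introduces a variable $d_z$ with $d_z\ge1$ for each $z\in Z$, and a variable $p_y$ for each $y\notin Z$. It also maintains sets $A_1,\dots,A_c$ of affine forms, initially empty.

For an equation $F^t(x)=y$, put $x_0=x$ and $x_{l+1}=\pi(x_l)$, stopping at the first $x_h\notin Z$. Let $T_l=d_{x_0}+\dots+d_{x_{l-1}}$, with $T_0=0$.

- If $y\in Z$, reject unless $y=x_l$ for some $l<h$. Add the constraint $t=T_l$.
- If $y\in Y_k$, reject unless $x_h\in Y_k$. Add the constraint $t\ge T_h$, and put the form $t-T_h+p_{x_h}-p_y$ into $A_k$.

Finally, for each $k$ and all distinct $y,y'\in Y_k$, add
$$\gcd(A_k)\nmid p_y-p_{y'}.\tag{1}$$

**Lemma 7.** An assignment satisfies the one-function system if and only if it extends to a solution of some output of this translation.

*Proof.* Given a solution, let $\ell_k=\gcd(A_k)$. Take the disjoint union of the groups $\mathbb Z/\ell_k\mathbb Z$, with $F$ adding $1$. Interpret $y\in Y_k$ as the residue of $p_y$. These elements are distinct by (1).

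For each $z\in Z$, add a new element $z$ and a path of $d_z$ edges from $z$ to $\pi(z)$ through fresh elements. Equations with $y\in Z$ hold by construction. Those with $y\in Y_k$ hold because $\ell_k$ divides every member of $A_k$.

Conversely, take a model. Put a name into $Z$ if it is not periodic and its forward orbit contains another name. Let $\pi(z)$ be the first such name, reached after $d_z$ applications of $F$. The map $\pi$ has no cycle, since the names on a cycle would be periodic.

Group the periodic names by their $F$-cycles, and let $p_y$ be the position of $y$ on its cycle. Each remaining name forms a singleton class, with $p_y=0$.

Before time $T_h$, the orbit of $x$ meets exactly the names $x_l$ with $l<h$, at the times $T_l$. From time $T_h$ on, it meets only names in the class of $x_h$. Hence the translation does not reject, and the linear constraints hold.

Singleton classes produce no constraint (1). If $Y_k$ lies on a cycle of length $\ell$, then $\ell$ divides every member of $A_k$. It does not divide $p_y-p_{y'}$ for distinct $y,y'\in Y_k$. This proves (1). ∎

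### 3.6 Correctness and Complexity

**Theorem 1 (Soundness and completeness).** Steps 1–3 run in nondeterministic polynomial time. An assignment satisfies $\Psi$ if and only if it extends to a solution of some output $\Gamma$.

*Proof.* The core is guessed within the bound of Lemma 6. Definition 4 can be checked, and the systems $S_i$ and $\Gamma_i$ constructed, in polynomial time. Soundness follows from Lemmas 7, 3 and 2. Completeness follows from Lemmas 2, 6 and 7. ∎

**Theorem 2 (Small solutions).** Every solvable non-divisibility system has a solution of bit length polynomial in the size of the system.

The proof is in Appendix B. It witnesses each constraint by a prime power, makes these prime powers small, and combines the local solutions.

**Theorem 3 (Complexity).** Satisfiability is NP-complete for quantifier-free $\mathrm{EUF}^n_\bullet$ and for quantifier-free EUFⁿ. Every satisfiable formula has a satisfying assignment of polynomial bit length. The problem is NP-hard already for conjunctions of EUFⁿ literals with one unary symbol, one natural number variable, and constants written in unary.

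*Proof.* Theorems 1 and 2 give the bound on assignments and justify Step 4. A guessed solution is verified in polynomial time with Euclid's algorithm.

For hardness we use the residue encoding of Stockmeyer and Meyer [22]. Take a 3-CNF formula with three distinct variables in each clause. Let $q_i$ be the $i$-th prime, and read variable $i$ as true when $q_i\mid n$. By the Chinese remainder theorem, every truth assignment arises from some $n$.

For a clause on the variables $i,j,k$, let $q=q_iq_jq_k$ and take a fresh uninterpreted variable $x$. Add the literal $f^q(x)=x$. For each residue $0\le\rho<q$ that falsifies the clause, add $f^n(x)\ne f^\rho(x)$. The conjunction has polynomial size, even in unary.

If $n$ falsifies a clause, one of these disequalities contradicts $f^q(x)=x$. Otherwise, disjoint cycles of the respective lengths $q$ form a model. ∎

The next consequence, also proved in Appendix B, shows that the logic is strictly less expressive than EPAD.

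**Corollary 1.** The relation $\{(a,b)\in\mathbb N^2:a\mid b\}$ is not a projection of the set of satisfying assignments of any $\mathrm{EUF}^n_\bullet$ formula.

## 4 Applications and Limits

### 4.1 Verification of Uninterpreted Programs

Consider uninterpreted programs built from assignments, `assume`, `assert`, sequencing and conditionals, with Boolean combinations of equalities as conditions. In addition, allow *counted loops*
$$\mathtt{repeat}\ t\ \{\,x_1:=C_1[x_1];\ \dots;\ x_k:=C_k[x_k]\,\}.$$
Here $t$ is an affine form with nonnegative coefficients in natural number inputs, and the $x_l$ are distinct. Each $C_l$ is an iteration-free body that mentions no variable assigned in the loop. Taking $t$ to be a fresh input models a nondeterministic loop.

A program is *correct* if no assertion fails under any interpretation and any inputs.

**Theorem 4.** Correctness of such programs is coNP-complete.

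*Proof.* Guess a path through the conditionals that ends at an assertion, and put it into static single assignment form. Each loop contributes the equations $x_l'=C_l^t(x_l)$. Conjoin these with the other assignments, the conditions along the path, and the negated assertion. The resulting formula has polynomial size, and it is satisfiable exactly when the path can violate the assertion. Theorem 3 gives the upper bound.

For hardness, compute the terms of the conjunction in the proof of Theorem 3 by counted loops, assume its literals, and assert $x\neq x$. ∎

This class admits multi-arity functions in loops and assumptions that create cycles, both of which the decidable class in [6] excludes. That class admits loop guards and mutually dependent unary updates, so the two are incomparable.

### 4.2 Guards and Nested Iteration

Du et al. encode loop conditions by guards of the form
$$G(t;f,x;g,y):\qquad\forall i<t.\ f^i(x)\ne g^i(y).$$
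Their decidability result for programs assumes that no periodic equation arises. At the level of the logic, some such restriction is necessary.

**Theorem 5.** Satisfiability becomes undecidable if $\mathrm{EUF}^n_\bullet$ is extended by either (a) the guards above, or (b) terms $(f^m)^k(x)$ with variables $m$ and $k$.

*Proof.* By the undecidability of Hilbert's tenth problem [17], it suffices to define multiplication. Each use of the gadgets below takes fresh symbols.

(a) For $a,n\ge1$, conjoin
$$h(z)=z,\qquad f^a(z)=f^n(z)=z,\qquad g^{a+1}(z)=g^n(z)=z$$
with the guards
$$G(a-1;f,f(z);h,z),\qquad G(a;g,g(z);h,z),\qquad G(n-1;f,f(z);g,g(z)).$$
The first two guards make the periods of $z$ under $f$ and $g$ exactly $a$ and $a+1$. So $a(a+1)$ divides $n$. The third guard gives $n\le a(a+1)$.

Conversely, if $n=a(a+1)$, two cycles that meet only in $z$ give a model. This defines squaring, with $a=0$ handled by a disjunction, and hence multiplication.

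(b) The statement "$f^u(x)$ is a fixed point of $f$, and $f^w(x)$ is not" is satisfiable exactly when $w<u$. Since $(f^m)^k=f^{mk}$, two copies of it express $mk<n+1$ and $n<mk+1$. ∎

## 5 Related Work

The closest work is that of Du et al. [6], who introduced EUFⁿ, proved it decidable, and identified the role of gcds in periodic equations. Our proof does not use their conditional congruence graph. Contracting a function graph to its named points and the distances between them, as in Section 3.5, is familiar from logics of linked lists [4]. Terms with integer exponents have also been studied for unification [3], and Godoy and Tiwari [8] reduce assertion checking for a class of uninterpreted programs to Presburger arithmetic.

Cancellation and factorization for one-variable terms go back to Engelfriet [7]. They are used in program analysis by Gulwani and Tiwari [10] and by Schulze Frielinghaus, Petter and Seidl [20]. Passing to primitive, non-conjugate bases is a standard step for power words [15]. Lemma 4 is a form of the fact that a reduced ground rewrite system has no more rules than an equivalent set of equations [21]. The core construction combines these tools to separate orbits of parametric length in the presence of ground equations.

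EPAD was shown decidable by Bel'tyukov [2] and Lipshitz [14], and NEXPTIME-complete in [1, 13]. Défossez, Haase, Mansutti and Pérez [5] prove an NP bound for integer programming with constraints that compare the gcd of two forms with a *constant*. Theorem 2 instead relates a gcd to another affine form, through non-divisibility. Its outline follows [5, 13, 14]: remove the inequalities as in [23], solve the constraints at individual primes, and apply the Chinese remainder theorem. Guépin, Haase and Worrell [9] place existential linear $p$-adic arithmetic in NP, although solutions there can have superpolynomial size. Our local constraints only compare valuations, and we bound their solutions directly. Kapur [11] and Kozen [12] give further background on congruence closure and finitely presented algebras.

## 6 Conclusion

Quantifier-free EUFⁿ has the same complexity as quantifier-free EUF, and this remains true when one-variable contexts of any arity are iterated without nesting above the hole. The proof rests on two facts: normalized bodies interact only in a small core, and cycles impose only non-divisibility conditions. We have not treated the simultaneous iteration of mutually dependent variables, or bodies that apply a binary-coded constant power to the hole.

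## Appendix A. Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** We first prove a cancellation property:

> If $P$ and $Q$ are contexts over $X$ or names, $e$ is not a name, and $P[e]=Q[e]$, then $P=Q$.

Substituting $e$ into a context never gives a name. So if one of $P,Q$ is a name, both are the same name. If both are contexts and one is $\bullet$, comparing sizes shows that the other is $\bullet$. Otherwise they have the same root symbol, and we apply induction to the arguments.

(a) Descend simultaneously in $P$ and $Q$, always entering an argument of $P$ that contains the hole. The current subterms $P_1,Q_1$ satisfy $P_1[e]=Q_1[e']$. This term is not a name, so $Q_1$ is also a context. Stop when one of $P_1,Q_1$ is $\bullet$.

If $P_1=\bullet$, put $D=Q_1$. Then $e=D[e']$ and $(PD)[e']=Q[e']$, so cancellation gives $PD=Q$. The case $Q_1=\bullet$ is symmetric.

(b) The subcontexts of $PQ$ are those of $Q$, together with the contexts $sQ$ for subcontexts $s\neq\bullet$ of $P$. The latter are pairwise distinct by cancellation, and each is larger than $Q$.

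(c) By (b), every context is a product of irreducible contexts. Suppose that $PQ=P'Q'$ with $P,P'$ irreducible. Apply (a) with $e=Q$ and $e'=Q'$. Irreducibility forces $D=\bullet$, so $P=P'$ and $Q=Q'$. Uniqueness follows by induction. ∎

**Proof of Lemma 4.** Unfold the equations under $\sigma$. An equation of depth zero equates a name with itself and can be dropped. There remain at most $N$ equations $u_j=y_j$, with $u_j$ compound and $y_j\in X$.

Let $\sim$ be the congruence that they generate on terms over $X$. Distinct names are inequivalent, because some model separates them. Define the *top* of a compound term to be its root symbol together with the classes of its arguments.

Equivalent terms are joined by a chain of replacements of $u_j$ by $y_j$ or conversely. A replacement below the root preserves the top. A replacement at the root passes between some $u_j$ and the name $y_j$. This has two consequences.

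- All terms in a class that contains no name have the same top.
- A compound term equivalent to a name has the same top as some $u_j$. To see this, consider the first root replacement in a chain leading to the name.

Represent a class that contains a name by that name. Represent any other class, with top $(g,c_1,\dots,c_k)$, by $g(e_1,\dots,e_k)$, where $e_l$ represents $c_l$. This recursion terminates, since the least size of a member of the class decreases. Each representative belongs to its class.

Let $\mathcal M$ be the quotient algebra, carried by these representatives. Let $E$ consist of the terms $g(e_1,\dots,e_k)$ formed in the same way from the tops of the $u_j$. The two consequences above give the stated property. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let the system have $d$ variables, a solution $x^*$, and constraints $\gcd(A_j)\nmid b_j$ for $1\le j\le m$. We may assume that each $A_j$ contains the zero form.

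*Step 1: removing the inequalities.* The inequalities, together with $x\ge0$, define a rational polyhedron. It is the sum of the convex hull of finitely many rational points and the cone generated by finitely many integer vectors, each of polynomial bit length [19, Theorem 10.2].

By Carathéodory's theorem, $x^*=u+\sum_{i=1}^k\mu_iw_i$, where $u$ lies in the convex hull, the $w_i$ are among the generators, $k\le d$, and $\mu_i\ge0$. Put
$$\lambda_i^*=\lfloor\mu_i\rfloor,\qquad x_0=x^*-\sum_i\lambda_i^*w_i.$$
Then $x_0$ is an integer point of the polyhedron, of polynomial bit length. Every point $x_0+\sum_i\lambda_iw_i$ with $\lambda\in\mathbb N^k$ satisfies the inequalities. Substitute this expression into all the forms. It remains to find a small $\lambda\in\mathbb N^k$ satisfying the non-divisibility constraints.

Let $H$ consist of the resulting forms and the constant form $1$. Let $\Delta\ge2$ be an integer bounding the absolute values of all minors of their coefficient matrix, including the column of constants. By Hadamard's inequality, we can take $\log\Delta$ polynomial. Cramer's rule gives:

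> (∗) If $c\in H$ lies in the rational span of $G\subseteq H$, then $\kappa c$ is an integer combination of $G$ for some integer $1\le\kappa\le\Delta$.

Write $v_p$ for the $p$-adic valuation, with $v_p(0)=\infty$. Constraint $j$ holds at an integer point $\lambda$ exactly when some prime $p$ satisfies
$$v_p(b_j(\lambda))<v_p(a(\lambda))\quad\text{for all }a\in A_j.\tag{2}$$
Fix such a prime $p_j$ for the point $\lambda^*$. Call $j$ *generic* if neither $1$ nor $b_j$ lies in the rational span of $A_j$.

*Step 2: generic constraints.* By Bertrand's postulate, we can give the generic indices distinct primes $q_j$ with $\Delta<q_j\le2^m\Delta$. The prime $q_j$ divides no nonzero minor. So neither $1$ nor $b_j$ lies in the span of $A_j$ over $\mathbb F_{q_j}$.

It follows that the forms in $A_j$ have a common zero over $\mathbb F_{q_j}$, and that $b_j$ does not vanish on all their common zeros. Hence there is a residue class modulo $q_j$ throughout which constraint $j$ holds.

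*Step 3: the other constraints have small primes.* If $j$ is not generic, apply (∗) to a form $c\in\{1,b_j\}$ in the span of $A_j$. With $p=p_j$ and all forms evaluated at $\lambda^*$,
$$v_p(\kappa)+v_p(c)\ \ge\ \min_{a\in A_j}v_p(a)\ >\ v_p(b_j)\ \ge\ v_p(c).$$
Thus $p_j\mid\kappa$, and so $p_j\le\Delta$.

*Step 4: the other constraints need only small exponents.* Fix a prime $p\le\Delta$ for which the set $J$ of non-generic indices with $p_j=p$ is nonempty. Write $v=v_p$ and $\delta=\lfloor\log_p\Delta\rfloor$.

Call $\lambda\in\mathbb Q^k$ *good* if its denominators are prime to $p$ and (2) holds for all $j\in J$. The point $\lambda^*$ is good. Choose a good $\lambda$ that minimizes
$$\gamma=\max_{j\in J}v(b_j(\lambda)).$$
The set $\{v(c(\lambda)):c\in H\}$ contains $0$ and $\gamma$, and has no negative member. We claim that consecutive members $\alpha<\beta\le\gamma$ of this set differ by at most $\delta+1$.

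Suppose instead that $\beta\ge\alpha+\delta+2$, and let
$$G=\{c\in H:v(c(\lambda))\ge\beta\}.$$
The form $1$ is not in the span of $G$, since otherwise (∗) would give $v(\kappa)\ge\beta>\delta$. So the forms in $G$ have a common rational zero $z$.

Write $\bar c$ for the linear part of $c$. The linear system
$$\bar c(\xi)=c(\lambda)\qquad(c\in G)$$
has the solution $\lambda-z$. By Cramer's rule, it also has a solution $\xi$ whose coordinates are integer combinations of the right sides divided by a nonzero minor. Hence $v(\xi_i)\ge\beta-\delta$ for all $i$.

Put $\lambda'=\lambda+(1/p-1)\xi$. Every coordinate of $\lambda'-\lambda$ has valuation at least $\beta-\delta-1\ge\alpha+1$. So the denominators of $\lambda'$ are prime to $p$. The forms behave as follows.

- A form outside $G$ has valuation at most $\alpha$ at $\lambda$, and keeps that valuation at $\lambda'$.
- A form $c\in G$ satisfies $c(\lambda')=c(\lambda)/p$. Its valuation drops by one or stays infinite, and it remains greater than $\alpha$.

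All the strict inequalities (2) are therefore preserved. So $\lambda'$ is good, with maximum $\gamma-1$. This contradiction proves the claim.

The claim gives $\gamma\le(|H|-1)(\delta+1)$. Since $p^{\delta+1}\le\Delta^2$, we obtain
$$p^{\gamma+1}\le\Delta^{2|H|}.$$
Every integer point congruent to $\lambda$ modulo $p^{\gamma+1}$ satisfies (2) for all $j\in J$.

*Step 5: combining the primes.* Steps 2 and 4 prescribe residue classes modulo at most $m$ powers of distinct primes. Each modulus is at most $2^m\Delta^{2|H|}$. The Chinese remainder theorem gives a point $\lambda\in\mathbb N^k$ in all these classes, with coordinates at most $(2^m\Delta^{2|H|})^m$. Then $x_0+\sum_i\lambda_iw_i$ is a solution of polynomial bit length. ∎

**Proof of Corollary 1.** Suppose that some formula defines divisibility. By Theorem 1, the relation is the projection of the solutions of finitely many non-divisibility systems. By Step 1 above, the solutions of each system are covered by finitely many sets $x_0+\sum_i\mathbb Nw_i$ on which its inequalities hold. The vectors $w_i$ are nonnegative.

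The pairs $(a,a^2)$ do not lie on finitely many lines. So one of these sets contains a solution, say with parameter $\lambda^*$, and has a projection that is not contained in a line. By (2), every $\lambda\in\mathbb N^k$ congruent to $\lambda^*$ modulo a suitable positive integer also gives a solution.

The relation therefore contains a set $z+\mathbb Nu+\mathbb Nu'$ with linearly independent $u,u'\in\mathbb N^2$. Choose $w\in\mathbb Nu+\mathbb Nu'$ of finite non-integer slope. For large $l$, the ratio of the second coordinate of $z+lw$ to the first is not an integer, which is a contradiction. ∎
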